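# Midpoint coordinate ascent on L-concave functions and the running time of alternating scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a nonsmooth concave function one coordinate at a time can get stuck. Gaffke and Pukelsheim (2007) showed that this happens to the alternating scaling algorithm for matrix apportionment. We prove that coordinate ascent reaches an exact maximizer in an explicit number of sweeps under three conditions: the function is L-concave, its set of maximizers has interior points, and each step takes the midpoint of a bounded interval of coordinate maximizers. Suppose that the maximizers contain a ball of radius $\delta$ whose center is within distance $R\ge\delta$ of the start, both in the oscillation seminorm. Then $2\rho\min\{2\rho,n-1\}$ sweeps suffice, where $\rho=R/\delta$ and $n$ is the number of variables. The order of the coordinates is arbitrary, and the bound is sharp up to a constant factor.

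We derive running time bounds for alternating scaling on biproportional rounding problems with a unique solution, and smoothed bounds for random weights. With random perturbations, alternating scaling solves every matrix apportionment problem with integer cost increments, ties included. The expected number of sweeps is polynomial in the matrix size, the sum of the upper bounds, and the bit length. The main theorem also applies to price adjustment in gross substitutes markets with a unique efficient allocation. It does not extend to all totally unimodular constraints.

**Short title:** Midpoint ascent and alternating scaling.

**Key words.** Biproportional rounding – Supermodular function – Nonsmooth coordinate ascent – Finite termination – Gross substitutes – Median polish

## 1 Introduction

Let $V$ be a finite set with $n\ge2$ elements. For $p,q\in\mathbb R^V$ we write $p\vee q$ and $p\wedge q$ for the componentwise maximum and minimum, and
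$$\operatorname{osc}(p)=\max_v p_v-\min_v p_v .$$
We call a concave function $G:\mathbb R^V\to\mathbb R$ *L-concave* if
$$G(p\vee q)+G(p\wedge q)\ge G(p)+G(q)\quad\text{and}\quad G(p+t\mathbf 1)=G(p)\qquad\forall\,p,q,t. \tag{1.1}$$
This is the notion of Murota (2003), with slope zero along $\mathbf 1=(1,\dots,1)'$. No differentiability is assumed.

Fix all components of $p$ except the $v$-th. For the coordinates $v$ that are to be updated, we assume that the values of $p_v$ maximizing $G$ form a nonempty compact interval
$$[\,a_v(p),\,b_v(p)\,].$$
A *midpoint step* at $v$ replaces $p_v$ by $\frac12\big(a_v(p)+b_v(p)\big)$. A *sweep* is a finite sequence of steps that visits every coordinate, with at most one exception. The order may change from sweep to sweep.

Let $P$ be the set of maximizers of $G$. A point $p^*$ has *margin* $\delta>0$ if
$$\operatorname{osc}(p-p^*)\le\delta\quad\Longrightarrow\quad p\in P. \tag{1.2}$$
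Let $p^*$ have margin $\delta$, and let the start $p^0$ satisfy $\operatorname{osc}(p^0-p^*)\le\rho\,\delta$ with $\rho\ge1$. Our main result, Theorem 3.2, says that midpoint steps reach the interior of $P$ after at most
$$2\rho\,\min\{2\rho,\;n-1\} \tag{1.3}$$
sweeps. In particular $4\rho^2$ sweeps suffice in every dimension. The slopes of $G$ do not enter the bound, and the algorithm needs neither a step size nor knowledge of $\delta$. We have two applications chiefly in mind.

**Matrix apportionment**

Here $h$ seats are to be placed in a $k\times\ell$ table with given row and column sums, at minimum separable convex cost. Biproportional rounding of a vote matrix is the leading case. The alternating scaling algorithm apportions the rows and the columns in turn. Gaffke and Pukelsheim (2007, Section 8) identified it as coordinate ascent on a piecewise linear dual function and gave an instance on which it stalls. They nevertheless recommended it as a heuristic, and Maier, Zachariassen and Zachariasen (2010) studied it experimentally. Oelbermann (2016) proved the conjecture of Balinski and Pukelsheim (2006) that it succeeds when the biproportional apportionment is unique. We know of no published bound on the number of steps. The dual function is L-concave after a change of signs, so (1.3) supplies one. □

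**Markets with indivisible goods**

In Walras's successive tâtonnement the goods are visited one by one, and each price is set so as to clear its own market, (cf. Uzawa (1960) for divisible goods). For indivisible gross substitutes, the standard auctions either move prices by a fixed increment, as in Kelso and Crawford (1982), or move the prices of a selected set of goods together, as in Ausubel (2006). We show that the successive procedure with midpoint prices clears all markets exactly whenever the efficient allocation is unique. □

Classical convergence results for dual coordinate ascent in networks require a differentiable dual, (cf. Bertsekas, Hosein and Tseng (1987)). In the piecewise linear case one usually moves several coordinates at once, or overshoots as in the auction algorithm of Bertsekas (1988). Dlask and Werner (2022) give classes of linear programs whose relatively interior coordinatewise optima are global. Voráček and Werner (2024) prove convergence of certain nonsmooth coordinate methods to fixed points, which need not be optimal, and show that the midpoint rule can cycle in general.

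The closest quantitative results concern a different algorithm, belief propagation. For assignment and flow problems with a unique optimum, its running time is bounded in terms of the optimality gap by Bayati, Shah and Sharma (2008) and by Gamarnik, Shah and Wei (2012); see Brunsch et al. (2013) for a smoothed analysis. Network flow methods such as those of Rote and Zachariasen (2007) and Chen et al. (2022) have better worst-case bounds than alternating scaling. Our subject is what plain coordinate ascent achieves.

Our proof follows a walk that is either extended or retracted, each with weight one half. This device is related to the backtracking strategy in the tug-of-war games of Peres, Schramm, Sheffield and Wilson (2009). Comparing differences at two points with a one-dimensional profile is familiar from parabolic equations, (cf. Andrews and Clutterbuck (2009)). Related midpoint iterations occur in matrix balancing in the maximum norm, (cf. Schulman and Sinclair (2017)).

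Section 2 relates the coordinate intervals to the shape of $P$, and Section 3 proves (1.3). Sections 4, 5 and 6 treat matrix apportionment with a unique solution, with random weights, and with ties. Markets are the topic of Section 7. Section 8 shows that (1.3) is sharp and that total unimodularity cannot replace L-concavity.

## 2 The set of maximizers

In this section and the next, $G$ is L-concave and $P\ne\emptyset$. The set $P$ is convex. By (1.1) it is closed under $\vee$, $\wedge$, and addition of constants. Define
$$d(u,v)=\sup\{\,q_v-q_u : q\in P\,\}\in\mathbb R\cup\{+\infty\},\qquad u,v\in V,$$
so that $d(u,u)=0$. Both parts of the first lemma are standard, (cf. Topkis (1978) and Murota (2003, Chapter 5)).

**Lemma 2.1**

(i) *If $p_w\le q_w$ for all $w\ne v$, then $a_v(p)\le a_v(q)$ and $b_v(p)\le b_v(q)$.*

(ii) *If $p_v-p_u<d(u,v)$ for all $u\ne v$, then $p$ is an interior point of $P$.*

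**Proof.** (i) Write $(p;s)$ for $p$ with its $v$-th component replaced by $s$. Let $s$ maximize $G(p;\cdot)$ and let $t$ maximize $G(q;\cdot)$. By (1.1),
$$G(p;\min\{s,t\})+G(q;\max\{s,t\})\ge G(p;s)+G(q;t).$$
So $\min\{s,t\}$ maximizes $G(p;\cdot)$ and $\max\{s,t\}$ maximizes $G(q;\cdot)$. Both inequalities follow.

(ii) For $u\ne v$ we have $-d(v,u)<p_v-p_u<d(u,v)$. By convexity and translation invariance, some $q^{uv}\in P$ agrees with $p$ at $u$ and at $v$. Then
$$p=\bigwedge_u\bigvee_{v\ne u}q^{uv}\in P.$$
The hypothesis defines an open set, so $p$ is interior. □

The next lemma holds at every point $p$, however far from $P$.

**Lemma 2.2** *Let $p\in\mathbb R^V$ and let $v$ be a coordinate to be updated.*

(i) *There is a $w\ne v$ with $d(v,w)<\infty$ and*
$$a_v(p)\le p_w-d(v,w).$$

(ii) *For every $u\ne v$ with $d(u,v)<\infty$ there is a $w\ne v$, possibly $w=u$, with $d(u,w)<\infty$ and*
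$$b_v(p)\le p_w-d(u,w)+d(u,v).$$

**Proof.** We begin with an observation. Let $u\in V$ and $t>\max_{w\ne v}\big(p_w-d(u,w)\big)$. For each $w\ne v$ there is a point of $P$ with $u$-th component $t$ and $w$-th component at least $p_w$. The componentwise maximum of these points is a point
$$q\in P\quad\text{with}\quad q_u=t\quad\text{and}\quad q_w\ge p_w\ \ \forall\,w\ne v. \tag{2.1}$$

(i) If the claim fails, the observation applies with $u=v$ and some $t<a_v(p)$. Since $q$ maximizes $G$, we have $a_v(q)\le q_v$. Lemma 2.1(i) gives $a_v(p)\le a_v(q)\le t$, a contradiction.

(ii) The maximum in the observation is finite, because $w=u$ is allowed. Take any larger $t$, and $q$ as in (2.1). Replacing $q_v$ by $b_v(q)$ gives another point of $P$, so $b_v(q)-q_u\le d(u,v)$. Hence
$$b_v(p)\le b_v(q)\le t+d(u,v).$$
Now let $t$ decrease to the maximum. □

## 3 The midpoint algorithm

A *walk* of length $L\ge0$ is a sequence $W=(v_0,\dots,v_L)$ in $V$ with $v_{i-1}\ne v_i$ and $d(v_{i-1},v_i)<\infty$ for all $i$. It is *closed* if $v_0=v_L$, and *open* otherwise. Its *slack* at $p$ is
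$$\sigma_p(W)=\sum_{i=1}^{L}d(v_{i-1},v_i)+p_{v_0}-p_{v_L}.$$
A step at $v$ changes only the slacks of open walks with an end at $v$. By Lemma 2.1(ii), our goal is to make the slacks of all walks of length one positive.

Let $p^*$ have margin $\delta$. Raising $p^*_v$ by $\delta$ shows that $d(u,v)\ge p^*_v-p^*_u+\delta$ for $u\ne v$. Therefore every walk of length $L$ satisfies
$$\sigma_p(W)\ge\delta L-\operatorname{osc}(p-p^*),\qquad\text{and}\qquad\sigma_p(W)\ge\delta L\ \text{ if $W$ is closed.} \tag{3.1}$$

We allow steps that are only roughly central. Write $[a,b]$ for the coordinate interval. A step to the value $t\in[a,b]$ is called *$(\delta,\varepsilon)$-central* if
$$\min\{t-a,\;b-t\}\ \ge\ \min\Big\{\frac{b-a}{2},\;\delta\Big\}-\varepsilon. \tag{3.2}$$
A midpoint step is $(\delta,0)$-central for every $\delta$.

**Lemma 3.1** *Let a $(\delta,\varepsilon)$-central step at $v$ lead from $p$ to $\widetilde p$. Let $W$ be an open walk of length $L$ with an end at $v$. Then there are a walk $W^+$ of length $L+1$ and a walk $W^-$ of length $L-1$ or $L$ such that*
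$$\sigma_{\widetilde p}(W)\ \ge\ \min\Big\{\frac{\sigma_p(W^+)+\sigma_p(W^-)}{2},\ \ \sigma_p(W^-)+\delta\Big\}-\varepsilon. \tag{3.3}$$

**Proof.** Passing from $G$ to the L-concave function $p\mapsto G(-p)$ reverses all walks and preserves (3.2). So we may assume $v=v_L\ne v_0$. Let $\sigma_a$ and $\sigma_b$ be the slacks of $W$ when $p_v$ is replaced by $a=a_v(p)$ and by $b=b_v(p)$.

Append the vertex $w$ from Lemma 2.2(i) to $W$. This gives a walk $W^+$ of length $L+1$ with $\sigma_a\ge\sigma_p(W^+)$.

Next apply Lemma 2.2(ii) with $u=v_{L-1}$. If $w=u$, delete the last vertex of $W$; otherwise replace it by $w$. This gives a walk $W^-$ of length $L-1$ or $L$ with $\sigma_b\ge\sigma_p(W^-)$.

We have $\sigma_{\widetilde p}(W)=\sigma_b+(b-\widetilde p_v)$ and $\sigma_a=\sigma_b+(b-a)$. Hence (3.2) gives
$$\sigma_{\widetilde p}(W)\ge\min\{\tfrac12(\sigma_a+\sigma_b),\ \sigma_b+\delta\}-\varepsilon,$$
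and (3.3) follows. □

**Theorem 3.2** *Let $G$ be L-concave, with nonempty compact intervals at the updated coordinates. Let $p^*$ have margin $\delta$, and let $\operatorname{osc}(p^0-p^*)\le\rho\delta$ with $\rho\ge1$. Starting at $p^0$, the iterates enter the interior of $P$ and remain there*

(i) *after at most $2\rho\min\{2\rho,n-1\}$ sweeps, if all steps are $(\delta,0)$-central, and in particular if they are midpoint steps;*

(ii) *after at most $4\rho(n-1)$ sweeps, if all steps are $(\delta,\varepsilon)$-central with $\varepsilon=\delta/(4(n-1))$.*

**Proof.** In case (i) put $\varepsilon=0$ and $m=\min\{\lceil2\rho\rceil-1,\ n-1\}$. In case (ii) put $m=n-1$. Then $m\ge1$. Define
$$\gamma=\frac{\delta}{2m},\qquad \Phi(L)=\gamma\,L(L-1)\quad(L=0,1,\dots,m+1).$$
The increments of $\Phi$ lie in $[0,\delta]$, and $\Phi(0)=\Phi(1)=0$. For $1\le L\le m$,
$$\frac{\Phi(L+1)+\Phi(L-1)}2=\Phi(L)+\gamma,\qquad \Phi(L-1)+\delta\ge\Phi(L)+\gamma. \tag{3.4}$$
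Call $\Phi(L)-\sigma_p(W)$ the *deficit* of a walk $W$ of length $L$. Let $D(p)$ be the largest deficit among walks of lengths $1,\dots,m$, and put $D^+(p)=\max\{D(p),0\}$. Since $\Phi(L)\le\delta(L-1)$ for $L\ge1$, (3.1) gives
$$D^+(p^0)\le(\rho-1)\,\delta. \tag{3.5}$$

**1.** *At every iterate $p$, every walk of length at most $m+1$ has deficit at most $D^+(p)$.*

Walks of length zero have deficit zero, so only length $m+1$ needs an argument.

Suppose $m=n-1$. Then the walk repeats a vertex, so it contains a closed subwalk of some length $j\ge2$. Cutting this out lowers the slack by at least $\delta j$, by (3.1), and lowers $\Phi$ by at most $\delta j$. The shorter walk thus has at least the same deficit.

Suppose $m<n-1$. Then $\varepsilon=0$ and $m+1\ge2\rho$. At $p^0$ all walks, of all lengths $L\ge0$, satisfy
$$\sigma_p(W)\ge\delta L-\rho\delta .$$
By (3.3) with $\varepsilon=0$, each step preserves this family of inequalities. As $\Phi(m+1)=\delta(m+1)/2$, a walk of length $m+1$ has deficit at most $\rho\delta-\delta(m+1)/2\le0$.

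**2.** *The effect of one step.*

Let a step at $v$ lead from $p$ to $\widetilde p$. Let $W$ be an open walk of length $L\le m$ with an end at $v$. By part 1 and the monotonicity of $\Phi$,
$$\sigma_p(W^+)\ge\Phi(L+1)-D^+(p),\qquad\sigma_p(W^-)\ge\Phi(L-1)-D^+(p).$$
By (3.3) and (3.4), the deficit of $W$ at $\widetilde p$ is at most
$$D^+(p)-(\gamma-\varepsilon). \tag{3.6}$$
All other deficits entering $D$ are unchanged. Since $\gamma>\varepsilon$, the quantity $D^+$ never increases, and once $D$ is negative it stays negative.

**3.** *The effect of one sweep.*

Let a sweep start at $p$. Every open walk has two distinct ends, and the sweep updates at least one of them. Apply (3.6) to the last such update. It shows that, after the sweep, every open walk of length at most $m$ has deficit at most $D^+(p)-(\gamma-\varepsilon)$. Closed walks of positive length always have deficit at most $-\delta$. Hence after the sweep
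$$D\le D^+(p)-(\gamma-\varepsilon).$$

By (3.5), $D$ is negative after $\lfloor(\rho-1)\delta/(\gamma-\varepsilon)\rfloor+1$ sweeps. This number is at most $2m\rho$ in case (i) and at most $4m\rho$ in case (ii). When $D<0$, all walks of length one have positive slack, and Lemma 2.1(ii) completes the proof. □

**Remark 3.3** In biproportional rounding the variables are logarithms of multipliers or of divisors. It is then natural to take the arithmetic mean on the original scale, that is, $t=\log\frac12(e^a+e^b)$ or its mirror image $a+b-t$. With $z=(b-a)/2$, the distance from $t$ to the nearer end of the interval is $z-\log\cosh z$. This is increasing in $z$ and at least $z-z^2/2$. So the step is $(\delta,\delta^2/2)$-central, and part (ii) applies when $\delta\le1/(2(n-1))$. A margin can always be decreased to meet this condition. □

## 4 Matrix apportionment problems

We use the setting of Gaffke and Pukelsheim (2007). Let $E$ be a set of cells $e=(i,j)$ of a $k\times\ell$ table, and put $n=k+\ell$. Positive integers $r_i$, $c_j$, $\mu_e$ are given, with $\sum_ir_i=\sum_jc_j=h$. The problem is to minimize $F(x)=\sum_{e\in E}f_e(x_e)$ over integer vectors $0\le x\le\mu$ with row sums $r_i$ and column sums $c_j$. The increments $\Delta f_e(t)=f_e(t)-f_e(t-1)$ are nondecreasing, with the conventions $\Delta f_e(0)=-\infty$ and $\Delta f_e(\mu_e+1)=+\infty$.

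We assume that the problem is feasible. We also assume that each prescribed sum lies strictly between zero and the sum of the upper bounds in its row or column. This is no loss, since other rows and columns are forced and can be removed.

With $g_e(y)=\max_{t=0,\dots,\mu_e}\big(ty-f_e(t)\big)$, the dual function is
$$G=\sum_ir_i\alpha_i+\sum_jc_j\beta_j-\sum_{(i,j)\in E}g_{i,j}(\alpha_i+\beta_j).$$
We regard it as a function of $p=(\alpha,-\beta)\in\mathbb R^n$. A convex function of the difference of two coordinates is submodular, so $G$ is L-concave. We abbreviate $y_e=\alpha_i+\beta_j$.

A *cycle vector* has entries $+1$ and $-1$ alternately along a simple cycle of the bipartite graph $E$, and zero elsewhere. It has at most $n$ nonzero entries. We need three results of Gaffke and Pukelsheim (2007, Theorem 4.2, Theorem 2.3, Lemma 2.2).

(A) A feasible $x$ and a point $p$ are both optimal if and only if
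$$\Delta f_e(x_e)\le y_e\le\Delta f_e(x_e+1)\qquad\forall\,e\in E. \tag{4.1}$$

(B) A feasible $x$ is optimal if no feasible point $x+z$, with $z$ a cycle vector, is better.

(C) A system $\underline y_e\le\alpha_i+\beta_j\le\overline y_e$, with $\underline y_e\le\overline y_e$ and infinite bounds allowed, is solvable unless some cycle vector $z$ satisfies $\sum_{z_e=-1}\underline y_e>\sum_{z_e=1}\overline y_e$.

For fixed $\beta$, the maximizing values of $\alpha_i$ form the interval between the $r_i$-th and the $(r_i+1)$-st smallest of the numbers $\Delta f_{i,j}(t)-\beta_j$, where $(i,j)\in E$ and $1\le t\le\mu_{i,j}$. Selecting the $r_i$ smallest in each row gives a vector $x$ that satisfies (4.1) and has the correct row sums. Columns are treated in the same way.

**Alternating scaling with midpoints.** *A row half-step sets each $\alpha_i$ to the midpoint of its interval. A column half-step does the same for each $\beta_j$. Alternate the two, and stop when the vector $x$ of a half-step has all sums correct.*

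By (A), the output is optimal. The rows do not interact with one another, nor do the columns, so two half-steps form a sweep. Suppose a half-step ends in the interior of $P$. Then (4.1) holds strictly for an optimal $x^*$, so no other integer vector satisfies (4.1), and the algorithm stops. Thus Theorem 3.2 bounds its running time. We now express the bound in primal terms.

**Lemma 4.1** *Let $x^*$ be feasible and let $\delta>0$ satisfy*
$$F(x)\ge F(x^*)+n\delta\ \ \text{ for all feasible }x\ne x^*,\qquad\Delta f_e(x^*_e+1)-\Delta f_e(x^*_e)\ge2\delta\ \ \forall\,e. \tag{4.2}$$
*Suppose that $p^0$ violates none of the inequalities (4.1) for $x^*$ by more than $\Lambda\ge0$. Then some $p^*$ with margin $\delta$ satisfies $\operatorname{osc}(p^0-p^*)\le(n-1)(\Lambda+\delta)$.*

**Proof.** Consider the tightened system
$$\Delta f_e(x_e^*)+\delta\le y_e\le\Delta f_e(x^*_e+1)-\delta\qquad\forall\,e\in E.$$
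By (A), each of its solutions has margin $\delta$. If there were no solution, (C) would give a cycle vector $z$ with $x^*+z$ feasible and $F(x^*+z)-F(x^*)<n\delta$. This contradicts (4.2).

Write the unknown as $p^0+q$. The system then consists of inequalities $q_v-q_u\le\lambda_{uv}$ with $\lambda_{uv}\ge-(\Lambda+\delta)$. Since it is solvable, the digraph with arc lengths $\lambda_{uv}$ has no negative cycle. Let $q_v$ be the least length of a path ending at $v$, the empty path included. This is a solution, and $-(n-1)(\Lambda+\delta)\le q_v\le0$. □

Lemma 4.1 and Theorem 3.2(i) give the following.

**Theorem 4.2** *Under the hypotheses of Lemma 4.1, alternating scaling with midpoints, started at $p^0$, returns $x^*$ after at most $2(n-1)^2(1+\Lambda/\delta)$ sweeps.* □

For biproportional rounding of weights $w_e>0$ one has $\Delta f_e(t)=\log\big(s(t)/w_e\big)$, with signposts $0<s(1)<s(2)<\cdots$. The increments are strictly increasing, so (4.2) holds for some $\delta>0$ exactly when the solution is unique.

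## 5 Random weights

The next lemma is a standard form of the isolation argument, (cf. Mulmuley, Vazirani and Vazirani (1987), and Beier and Vöcking (2006)).

**Lemma 5.1** *Let $X$ be a nonempty set of integer vectors with $0\le x_e\le m_e$. Let $F(x)=F_0(x)+\sum_e\xi_ex_e$, where $F_0$ is fixed and the $\xi_e$ are independent with densities at most $\varphi$. With probability at least $1-2\varepsilon\varphi\sum_em_e$, some $x^*\in X$ satisfies $F(x)\ge F(x^*)+\varepsilon$ for all other $x\in X$.*

**Proof.** Fix all coefficients except $\xi_e$. As a function of $\xi_e$, the minimum of $F$ is concave and piecewise linear with slopes in $\{0,\dots,m_e\}$. It has at most $m_e$ breakpoints. The probability that $\xi_e$ is within $\varepsilon$ of one of them is at most $2\varepsilon\varphi m_e$.

Suppose this happens for no $e$. Then a minimizer $x^*$ stays optimal when any single $\xi_e$ is changed by $\pm\varepsilon$. Hence $F(x)-F(x^*)\ge\varepsilon|x_e-x_e^*|$ for all $x$ and $e$. □

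We consider the signposts $s(t)=t-1+\tau$ with $\frac12\le\tau\le1$, which include standard rounding and rounding down. The upper bounds are redundant, say $\mu_e=h+1$.

**Theorem 5.2** *Consider a feasible biproportional rounding problem with these signposts. Let the weights $w_e\in[1,Q]$ be independent, and let each $\log w_e$ have density at most $\varphi$, where $\varphi\ge1$. Start alternating scaling with midpoints at zero, and let $0<\theta<1$. With probability at least $1-\theta$ the following bounds hold, with absolute constants.*

(i) *The number of sweeps is $O\big(\varphi\,h\,n^4\log(2hQ)/\theta\big)$.*

(ii) *If $E$ contains all cells and all row and column sums are at least $h_0\ge2n$, the number of sweeps is*
$$O\Big(Q\log(2hQ)+\frac{Q\,\varphi\,n^4}{\theta}\cdot\frac h{h_0}\Big).$$

When the marginal proportions are fixed, the bound in (ii) grows only logarithmically with the house size.

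**Proof.** Apply Lemma 5.1 with $\xi_e=-\log w_e$ and $m_e=\min\{r_i,c_j\}$. Here $\sum_em_e\le hn/2$. So with probability at least $1-\theta$, the first condition in (4.2) holds for
$$\delta=\frac{\theta}{\varphi hn^2}.$$
The second holds because $\log\big(s(t+1)/s(t)\big)\ge1/(2h)\ge2\delta$ for $1\le t\le h$. At the start we may take $\Lambda=\log(2hQ)$, and Theorem 4.2 gives (i).

For (ii), let $p^*=(\alpha^*,-\beta^*)$ have margin $\delta$. We first compare the iteration with continuous scaling. Put
$$S(\beta)_i=\log r_i-\log\sum_jw_{i,j}e^{\beta_j},\qquad\eta=\frac{2n}{h_0}.$$
Condition (4.1) implies $|e^{\alpha_i}w_{i,j}e^{\beta_j}-x_{i,j}|\le1$. If $x$ has the correct row sums, summing over $j$ gives
$$|\alpha_i-S(\beta)_i|\le\eta\qquad\forall\,i. \tag{5.1}$$
This holds after each row half-step, and also at $p^*$. The analogous statement holds for columns. In particular $\operatorname{osc}(\beta^*)\le\log(hQ)+2\eta$.

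The contraction theorem of Birkhoff (1957), (cf. Franklin and Lorenz (1989)), gives for a matrix with entries in $[1,Q]$
$$\operatorname{osc}\big(S(\beta)-S(\beta^*)\big)\le\frac{Q-1}{Q+1}\operatorname{osc}(\beta-\beta^*).$$
So a row half-step yields
$$\operatorname{osc}(\alpha-\alpha^*)\le(1-1/Q)\operatorname{osc}(\beta-\beta^*)+4\eta,$$
and likewise for columns. After $O(Q\log(2hQ))$ sweeps we therefore have $\operatorname{osc}(\beta-\beta^*)\le5Q\eta$.

The components of $S(\beta)-S(\beta^*)$ lie between the least and the greatest component of $\beta^*-\beta$. By (5.1), one more row half-step gives $\operatorname{osc}(p-p^*)\le9Q\eta$. From this point on, apply Theorem 3.2 with $\rho=9Q\eta/\delta$. □

Since $\delta\le1/(2(n-1))$ in this proof, both bounds also hold for the arithmetic means of Remark 3.3.

The median polish of Tukey (1977) alternately subtracts row medians and column medians from a table $(\xi_{i,j})$. It need not lead to a fit of least absolute deviations, (cf. Kemperman (1984)). For tables of even dimensions with the usual midpoint median, we obtain the following.

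**Corollary 5.3** *Let $k$ and $\ell$ be even, and let the entries $\xi_{i,j}\in[-\Lambda,\Lambda]$ be independent with densities at most $\varphi$. With probability at least $1-\theta$, median polish reaches an exact minimizer of $\sum|\xi_{i,j}-\alpha_i-\beta_j|$ within $8n^3k\ell\,\varphi\Lambda/\theta$ sweeps.*

**Proof.** Take $\mu_e=1$, $f_e(t)=\xi_et$, $r_i=\ell/2$ and $c_j=k/2$. Then
$$G=\tfrac12\sum\xi_{i,j}-\tfrac12\sum|\xi_{i,j}-\alpha_i-\beta_j|,$$
and median polish is alternating scaling with midpoints. The second condition in (4.2) holds because $\mu_e=1$. By Lemma 5.1, the first holds with probability at least $1-\theta$ for $\delta=\theta/(2\varphi k\ell n)$. As $2\varphi\Lambda\ge1$, we have $\delta\le\Lambda$. Now apply Theorem 4.2. □

## 6 Problems with ties

Without a margin the algorithm can stall, as in Example 8.1 of Gaffke and Pukelsheim (2007). A small perturbation creates a margin, but makes $\rho$ large. We therefore reduce the perturbation gradually, as in cost scaling.

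Assume that the finite increments are integers of absolute value at most $K$, where $K\ge1$. Put $M=\sum_e\mu_e$.

**Perturbed alternating scaling**

(o) Set $\eta=K$ and $p=0$.

(i) Draw $\xi_e$ independently and uniformly from $[0,1]$, and use the increments
$$\Delta\widetilde f_e(t)=\Delta f_e(t)+\eta\,(\xi_e+t/M),\qquad1\le t\le\mu_e.$$
Run alternating scaling with midpoints from $p$ for at most $32n^4M$ sweeps. If it does not stop, repeat (i) from the same $p$.

(ii) Let $x$ and $p$ be the pair obtained. If $2n\eta<1$, return $x$. Otherwise halve $\eta$ and go to (i).

**Theorem 6.1** *For every matrix apportionment problem of Section 4 with integer increments bounded by $K$, this algorithm returns an optimal solution. The expected number of sweeps is $O\big(n^4M\log(2nK)\big)$.*

**Proof.** The perturbation of each increment lies in $[0,2\eta]$. The output is optimal for the last perturbed problem. So adding a feasible cycle vector to it changes $F$ by at least $-2n\eta>-1$. This change is an integer, hence nonnegative, and the output is optimal by (B).

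It remains to show that each execution of (i) succeeds with probability at least $\frac12$. Apply Lemma 5.1 with $\varphi=1/\eta$. With probability at least $\frac12$, the perturbed problem and its optimum $x^*$ satisfy (4.2) for $\delta=\eta/(4nM)$.

There is a feasible $x$ for which the starting point $p$ violates the perturbed inequalities (4.1) by at most $4\eta$. In the first phase any feasible $x$ will do. Later we take the result of the preceding phase. We claim that for $x^*$ the violations are at most $4n\eta$.

If $x^*_e=x_e$, there is nothing to prove. Let $x^*_e>x_e$; the other case is symmetric. The upper inequality at $e$ is violated by at most $4\eta$, because the increments are nondecreasing. For the lower inequality, decompose $x^*-x$ into cycle vectors whose signs agree with it, and take one, $z$, that passes through $e$. Then $x^*-z$ is feasible and $\sum_az_ay_a=0$. Optimality of $x^*$ gives
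$$0\le\sum_{a:\,z_a=1}\big(y_a-\Delta\widetilde f_a(x^*_a)\big)+\sum_{a:\,z_a=-1}\big(\Delta\widetilde f_a(x^*_a+1)-y_a\big).$$
In the first sum $x_a^*\ge x_a+1$, and in the second $x^*_a+1\le x_a$. So every term is at most $4\eta$. There are at most $n$ terms, so each is at least $-4n\eta$. This proves the claim.

By Theorem 4.2, the run stops within $2(n-1)^2(1+16n^2M)\le32n^4M$ sweeps. There are $O(\log(2nK))$ values of $\eta$. □

## 7 Markets with gross substitutes

A set $J$ of $N$ indivisible goods is to be partitioned among at least two buyers. Buyer $i$ has a valuation $u_i:2^J\to\mathbb R$ with the gross substitutes property, that is, $u_i$ is $M^\natural$-concave, (cf. Fujishige and Yang (2003)). Prices $p\in\mathbb R^J$, of either sign, *support* a partition $(S_i)$ if each $S_i$ maximizes $u_i(S)-p(S)$. Here $p(S)=\sum_{j\in S}p_j$.

We use three standard facts, (cf. Murota (2003, Chapters 6, 8 and 11)).

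- Adding a constant or an additive function preserves gross substitutes.
- Every partition of maximum welfare $\sum_iu_i(S_i)$ has supporting prices.
- With
$$g(p)=\sum_i\max_{S\subseteq J}\big(u_i(S)-p(S)\big)+p(J),$$
the function $G(p_0,p)=-g(p-p_0\mathbf 1)$ is L-concave on $\mathbb R^{N+1}$.

The value $g(p)$ is at least the welfare of any partition, with equality exactly when $p$ supports it.

Given the other prices, buyer $i$ wants good $j$ as long as its price is below
$$\max_{S\ni j}\big(u_i(S)-p(S\setminus\{j\})\big)-\max_{S\not\ni j}\big(u_i(S)-p(S)\big).$$
The values of $p_j$ minimizing $g$ lie between the two highest of these thresholds. So a midpoint step sets the price of one good to the mean of its two highest thresholds. The coordinate $p_0=0$ is never updated, which our definition of a sweep permits.

Paes Leme and Wong (2020) showed that a unique efficient allocation is supported by a full-dimensional set of prices. The proof below includes a quantitative version.

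**Theorem 7.1** *Suppose that $|u_i(S\cup\{j\})-u_i(S)|\le\Lambda$ for all $i,S,j$. Let $(S_i^*)$ be a partition such that reassigning any $t$ goods lowers welfare by at least $2\delta t$, where $\delta>0$. Starting at zero prices, after at most*
$$\min\{16\Lambda^2/\delta^2,\ 4N\Lambda/\delta\}$$
*sweeps of midpoint steps, $S_i^*$ is the only bundle demanded by buyer $i$, for every $i$.*

**Proof.** The valuations $u_i(S)+\delta\,|S\,\triangle\,S_i^*|$ are again gross substitutes, and $(S_i^*)$ still has maximum welfare for them. Let $p^*$ support it. Then every $p$ with $\|p-p^*\|_\infty\le\delta$ supports $(S_i^*)$ for the original valuations. Thus $(0,p^*)$ has margin $\delta$.

At supporting prices, the owner of good $j$ does not gain by dropping it, and another buyer does not gain by adding it. So all supporting prices lie in $[-\Lambda,\Lambda]$. In particular $\delta\le\Lambda$, and Theorem 3.2 applies with $\rho=2\Lambda/\delta$ and $n=N+1$.

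At an interior maximizer, $S_i^*$ is demanded throughout a neighborhood of the current prices. Hence no other bundle is demanded there. □

For integer valuations with a unique efficient partition we may take $2\delta=1/N$. Then $8N^2\Lambda$ sweeps suffice.

**Example 7.2** Consider two matroids on $J$ with nullity functions $\nu_i(S)=|S|-\operatorname{rank}_i(S)$, and weights $|w_j|\le K$. Suppose that a common independent set $I^*$ satisfies $w(I^*)-w(I)\ge2\delta|I\,\triangle\,I^*|$ for all common independent sets $I$, where $0<2\delta\le K$. Take two buyers with
$$u_1(S)=w(S)-2K\nu_1(S),\qquad u_2(S)=-2K\nu_2(J\setminus S).$$
Up to additive terms and constants these are positive multiples of matroid rank functions, so they are gross substitutes. Every $S$ contains a common independent set $I$ with $|S\setminus I|\le\nu_1(S)+\nu_2(S)$. The welfare of $(S,J\setminus S)$ is therefore at most
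$$w(I)-K|S\setminus I|\le w(I^*)-2\delta|S\,\triangle\,I^*|.$$
By Theorem 7.1 with $\Lambda=3K$, midpoint steps solve this weighted matroid intersection problem in at most $144K^2/\delta^2$ sweeps. □

## 8 Limits of the method

**Theorem 8.1** *Let $q\ge2$ be an integer, $\rho\ge4q$, and $\delta>0$. There is a biproportional rounding problem with $n=4q+4$ and all $\mu_e=1$, with the following properties. It has a point $p^*$ of margin $\delta$. From some start $p^0$ with $\operatorname{osc}(p^0-p^*)\le\rho\delta$, alternating scaling with midpoints needs at least $(\rho-2)(2q-1)/8$ sweeps to reach a maximizer.*

Given $\rho\ge8$ and a bound $n\ge12$ on the dimension, choose $q$ as large as these allow. The theorem then shows that (1.3) is sharp up to a constant factor, both for $\rho\le n$ and for $\rho\ge n$.

**Proof.** We specify costs $\kappa_e=\Delta f_e(1)$. They correspond to the weights $w_e=s(1)e^{-\kappa_e}$.

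Take a cycle $R_1,C_1,R_2,C_2,\dots,R_q,C_q,R_1$ of rows and columns. Number its edges $e_0,\dots,e_{2q-1}$ in this order, and give $e_t$ the cost $(-1)^t\delta$. Add a second copy of the path $e_0,e_1,e_2$ from $R_1$ to $C_2$, through two new vertices. This is the first block. The second block is its transpose, in which a column $C'$ corresponds to $R_1$. Join $R_1$ to $C'$ by a *bridge* of cost $-\delta$. The prescribed sums are $2$ at $R_1$ and $C'$, and $1$ elsewhere.

The edges of negative cost form a feasible solution $x^*$. By (A), the point $p^*=0$ has margin $\delta$. Moreover, at every maximizer the *reduced cost* $\kappa_e-y_e$ of the bridge is nonpositive.

Put $\eta=2\delta/(2q-1)$. In the first block choose the start so that $R_1$ has the value $\alpha=-\rho\delta/4$, and so that $e_t$ and its copy, if any, have reduced cost $(-1)^tt\eta$. This is consistent around the cycle, because
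$$\sum_{t=0}^{2q-1}(\delta-t\eta)=0.$$
Use the transposed values in the second block.

Within a block $|y_e|\le\delta$, and every vertex is within $q$ edges of the end of the bridge. Hence
$$\operatorname{osc}(p^0)\le\rho\delta/2+2q\delta\le\rho\delta.$$
The bridge has reduced cost $(\rho/2-1)\delta>0$.

At $R_1$ and at $C'$, the second and third smallest reduced costs are both zero. At every other vertex, the two smallest add up to $\pm\eta$. So each coordinate of $p^0$ is within $\eta/2$ of the midpoint of its interval.

The midpoints are means of order statistics, so each half-step is a nonexpansive function of the other group of variables in the maximum norm. The first half-step thus moves every coordinate by at most $\eta/2$. The second moves it by at most $\eta$, and by induction so does each later one. The reduced cost of the bridge therefore stays positive unless at least
$$\frac{(\rho/2-1)\,\delta}{\eta}=\frac{(\rho-2)(2q-1)}{4}$$
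half-steps have been made. □

The duality theory of Gaffke and Pukelsheim (2007) covers all constraints $Ax=b$ with $A$ totally unimodular. Our last example shows that Theorem 3.2 does not extend to that class.

**Example 8.2** Minimize $x_5$ over $x\in\{0,1\}^5$ subject to $Ax=b$, where
$$A=\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\0&0&1&1&0\\1&1&1&0&0\\0&1&1&1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\1\\2\\2\end{pmatrix}.$$
The ones in each row are consecutive, so $A$ is totally unimodular. It is nonsingular, and the only feasible point is $(1,0,1,0,1)'$. With $y=A'\lambda$ and $t^+=\max\{t,0\}$, the dual function is
$$G(\lambda)=b'\lambda-\sum_{e=1}^4y_e^+-(y_5-1)^+ .$$
Its maximum is $1$. The maximizers are given by $y_1,y_3\ge0$, $y_2,y_4\le0$ and $y_5\ge1$, so they contain balls of every radius.

Along the coordinate axes through $\lambda=0$, the function equals $t-2t^+$ for the first three coordinates, $2t-3t^+$ for the fourth, and $2t-3t^+-(t-1)^+$ for the fifth. Each of these has the unique maximizer $t=0$. So exact coordinate ascent stays at $\lambda=0$, where $G=0$, although the primal solution is unique and the dual margin is arbitrarily large. □
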